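\documentclass[10pt, oneside]{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title{Damped Multilevel Branching (DMB) and a Square-Root Law for\\
Non-Expansive Nested Averages in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
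We study sparse approximation of functions built from features of norm at most one by alternating, $L$ times, a convex combination with a $1$-Lipschitz map of a Hilbert space. This is a multi-layer form of the problem addressed by the \emph{Greedy Recombination Interpolation Method} (GRIM) of Lyons and McLeod. Convex reweighting of the individual layers can require $(2\ep)^{-2L}$ features to reach accuracy $\ep$, and the known multilevel estimators for general Lipschitz maps also have cost exponential in $L$. We introduce \emph{Damped Multilevel Branching} (DMB) and prove that it reaches root mean square accuracy $\ep \leq 1/4$ using at most $\ep^{-2}\exp(C\sqrt{L\log(1/\ep)})$ features and vector operations. The constant $C$ is absolute. When $L \geq \log(1/\ep)$ and the dimension is unrestricted, we prove a lower bound of the same form, with different constants, that holds even for adaptive randomised procedures. The method also applies to repeatedly nested conditional expectations given by a simulator.
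\end{abstract}

{\small \tableofcontents}

\section{Introduction}
\label{intro}
A weighted sum of very many simple functions can often be replaced, at little loss, by a sum of a few of them. The basic dimension-free result is Maurey's lemma \cite{Pis81,Bar93}: a convex combination of vectors in the unit ball of a Hilbert space lies within $\ep$ of a convex combination of $\lceil \ep^{-2} \rceil$ of them. Sharper reductions, adapted to the features, are available through recombination \cite{LL12,HOL22} and discrepancy theory \cite{RR22}. The \emph{Greedy Recombination Interpolation Method} (GRIM) of Lyons and McLeod \cite{LM22} finds such reductions by alternating a growth step with a thinning step.

A principal motivation in \cite{LM22} is to accelerate inference in trained models, and it is suggested there that the layers of a neural network be sparsified in this way. The theory in \cite{LM22} concerns one linear combination. A deep model contains many, separated by nonlinear maps, and each term retained in one layer needs its own approximation in the layer below. We ask how sparse an approximation of the \emph{whole} model can be. The models we consider have the form
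\begin{equation}
\label{intro_model}
    \vph_v = \psi_v \Big( \sum_u a_{vu} \vph_u \Big),
\end{equation}
nested to depth $L$. The weights are convex, the values lie in a Hilbert space, the innermost functions (the \emph{features}) have norm at most one, and the \emph{links} $\psi_v$ are arbitrary $1$-Lipschitz maps. A single link may itself be a network of any width whose weight matrices have spectral norm at most one and whose activations are $1$-Lipschitz.

Exponential growth in $L$ has been met in several versions of this problem. Applying Maurey's lemma in each layer uses about $(L/\ep)^{2L}$ features. This is the direct approximation theorem of E and Wojtowytsch for multi-layer ReLU networks \cite{EW20}; see also the path sampling of Barron and Klusowski \cite{BK18}. The same exponent arises for nested Monte Carlo \cite{RCYWW18}, and neighbourhood sampling in graph networks \cite{HYL17} likewise visits exponentially many vertices. For \emph{fixed} $L$, Syed and Wang \cite{SW23} use randomised multilevel Monte Carlo to obtain a cost close to $\ep^{-2}$, and they point out that their cost grows exponentially with the depth. The recent quantum algorithm of \cite{SWB26} also concerns fixed depth. Polynomial dependence on $L$ is known for special links: small perturbations of the identity coming from time discretisation \cite{BJK20} and, at fixed accuracy, the scalar links of optimal stopping \cite{GC18}. We are not aware of an earlier bound subexponential in $L$ for general non-expansive links.

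We determine the dependence on depth up to a constant in the exponent. Let $0<\ep \leq 1/4$ and $\ell := \log(1/\ep)$. The worst-case number $n$ of features needed for root mean square accuracy $\ep$ satisfies
\begin{equation}
\label{intro_law}
    c\, \ep^{-2} \exp \big( c \min \{ L , \sqrt{L \ell} \} \big)
    \;\leq\; n \;\leq\;
    \ep^{-2} \exp \big( C \sqrt{L \ell} \big)
\end{equation}
for absolute constants $c, C > 0$ (cf.\ the \textbf{Square-Root Law} Theorem \ref{sqrt_law}). Thus at fixed accuracy the cost of depth is $\exp(\Theta(\sqrt{L}))$. The upper bound counts link evaluations and vector operations as well as features. The lower bound holds for every adaptive randomised procedure.

The upper bound comes from an explicit method, which we call \emph{Damped Multilevel Branching} (DMB). It carries a ladder of coupled estimates through the layers. The use of differences between consecutive estimates is the idea of multilevel Monte Carlo \cite{Hei01,Gil08}, and the use of random sample sizes follows \cite{RG15,SW23}. Earlier schemes lose a constant factor in every layer. In DMB the differences are passed through a first-order all-pass filter, which obeys an exact energy identity. A weighted sum of mean square errors then passes through each layer without amplification, even though most vertices retain only one child of the top order.

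The lower bound hides the output behind repeated secret sharing \cite{Sha79}, a device used by Mossel for broadcasting on trees \cite{Mos01}. Decoding one round of sharing in a single layer would shrink the signal by a constant factor. We show that decoding can be spread over $m$ layers so that the signal shrinks only by a factor $1 - O(1/m)$. The mechanism is analogous to the quantum Zeno effect \cite{MS77}.

Three restrictions should be kept in mind. The links must be non-expansive for a Hilbert norm; otherwise $\ep$ has to be divided by the product of the Lipschitz constants of the layers. The lower bound uses spaces of very large finite dimension, and we make no optimality claim for a fixed dimension. Finally, when $L$ is much smaller than $\ell$ the two sides of \eqref{intro_law} agree only in their leading power of $\ep$.

Section \ref{framework} fixes the framework. Section \ref{thinning} shows that thinning the individual layers cannot avoid exponential growth. The \textbf{Hilbert DMB} algorithm is given in Section \ref{algorithm}, and its cost is bounded in Section \ref{cost}. The main theorems are stated and proved in Section \ref{analysis}. Section \ref{examples} treats message passing networks, constrained backward recursions and contractive fixed point equations.

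\section{Mathematical Framework \& Motivation}
\label{framework}
Throughout, $H$ is a real separable Hilbert space and logarithms are natural.

Let $\Omega$ be a finite set of \emph{data} of cardinality $\Lambda$, and let $\mu$ be a probability measure on $\Omega$. A \emph{nested average of depth $L \geq 1$} is built on a finite rooted tree whose leaves are all at distance $L$ from the root. Leaves have \emph{height} $0$ and the root has height $L$. Each leaf $v$ carries a \emph{feature} $f_v : \Omega \to H$ with $\|f_v(x)\| \leq 1$ for all $x \in \Omega$. Every other vertex $v$ carries a $1$-Lipschitz \emph{link} $\psi_v : H \to H$ and weights $a_{vu} \geq 0$, indexed by its children $u$, with $\sum_u a_{vu} = 1$. We set
\begin{equation}
\label{nested_def}
    \vph_v := f_v \quad \text{at the leaves}, \qquad
    \vph_v(x) := \psi_v \Big( \sum_u a_{vu} \vph_u(x) \Big) \quad \text{elsewhere}.
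\end{equation}
The target $\vph$ is the function at the root. For $L=1$, $H = \R^E$ and the identity link, this is the sum of vector-valued features considered in \cite[Section 2]{LM22}, normalised to have total mass one.

Several variants reduce to \eqref{nested_def}. A layered graph can be unfolded into a tree. Signed or operator-valued weights $A_{vu}$ with $\sum_u \|A_{vu}\| \leq 1$ are handled by choosing convex weights $a_{vu} \geq \|A_{vu}\|$ and absorbing $A_{vu}/a_{vu}$ into the link or feature of $u$. Suppose instead that the features have norm at most $\lambda_0$ and that the links at height $t$ are $\lambda_t$-Lipschitz. With $\pi_t := \lambda_0 \cdots \lambda_t$, the replacements
\begin{equation}
\label{rescale}
    f_v \;\to\; f_v / \pi_0, \qquad
    \psi_v \;\to\; \psi_v(\pi_{t-1} \,\cdot\,)/\pi_t \quad \text{at height } t
\end{equation}
produce a nested average with target $\vph/\pi_L$.

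We measure sparsity in two ways. A \emph{circuit} is a finite list of maps $\Omega \to H$ in which each entry is a feature, a constant, a real linear combination of two earlier entries, or one of the given links applied to an earlier entry. Its \emph{size} is the length of the list, and its output is the last entry. Let $S(L,\ep)$ be the least $n$ such that, for every $H$, $\Omega$, $\mu$ and every nested average of depth $L$, some circuit of size at most $n$ has an output $g$ with
\begin{equation}
\label{accuracy}
    \int_{\Omega} \| \vph(x) - g(x) \|^2 \, d\mu(x) \leq \ep^2 .
\end{equation}

A \emph{procedure} knows $\mu$ and the entire nested average, but not the point $x$, which is drawn from $\mu$. It may \emph{inspect} a leaf $v$ and so learn $f_v(x)$. It may choose leaves adaptively and at random, and may perform any computation. Let $Q(L,\ep)$ be the supremum, over all instances, of the infimum of the expected number of inspections among procedures that estimate $\vph(x)$ with mean square error at most $\ep^2$. Every circuit gives a procedure, so $Q(L,\ep) \leq S(L,\ep)$.

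Our algorithm works in the following wider \emph{simulation setting}. Let $\cS_0, \ldots, \cS_L$ be measurable spaces, and let $P_t$ be a Markov kernel from $\cS_t$ to $\cS_{t-1}$ from which we can sample. Let $V_0 : \cS_0 \to H$ and $\psi_t : \cS_t \times H \to H$ be measurable. Assume that $V_0$ and each $\psi_t(\cdot,0)$ are bounded, and that each $\psi_t(s,\cdot)$ is $1$-Lipschitz. Define
\begin{equation}
\label{sim_def}
    V_t(s) := \psi_t \big( s , P_t V_{t-1}(s) \big),
    \qquad \text{where} \quad P_t F(s) := \int F(s') \, P_t(s,ds').
\end{equation}
The natural scale for the error is the accumulated conditional variance $\Theta_t$. It is defined by $\Theta_0 := 0$ and
\begin{equation}
\label{Theta_def}
    \Theta_t := N_t + P_t \Theta_{t-1}, \qquad
    N_t(s) := \int \| V_{t-1}(s') - P_t V_{t-1}(s) \|^2 \, P_t(s,ds').
\end{equation}
If all the $V_t$ have norm at most $R$ then $\Theta_L \leq LR^2$. For each fixed $x \in \Omega$, a nested average is the special case in which $\cS_t$ is the set of vertices of height $t$.

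\begin{lemma}[\textbf{Variance Budget}]
\label{budget}
Suppose that $\|V_0\| \leq 1$ and that $\psi_t(s,0) = 0$ for all $t$ and $s$. Then $\|V_t\|^2 + \Theta_t \leq 1$ everywhere, for every $t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{budget}]
We have $\|V_t\|^2 \leq \|P_t V_{t-1}\|^2 = P_t \|V_{t-1}\|^2 - N_t$. Hence $\|V_t\|^2 + \Theta_t \leq P_t ( \|V_{t-1}\|^2 + \Theta_{t-1} )$, and the claim follows by induction.
\end{proof}

Any nested average can be \emph{centred} so that Lemma \ref{budget} applies. Let $c_v \in H$ be the value at $v$ when every feature is replaced by zero. The functions $\vph_v - c_v$ satisfy \eqref{nested_def} with the links
\begin{equation}
\label{centring}
    z \mapsto \psi_v \Big( z + \sum_u a_{vu} c_u \Big) - c_v ,
\end{equation}
which vanish at $0$. A circuit can evaluate \eqref{centring} using a bounded number of entries.

\section{Layer-by-Layer Thinning}
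\label{thinning}
The most direct way to sparsify \eqref{nested_def} is to keep the tree and the links, and to replace the weights at each vertex by sparser convex weights $b_{vu}$. We call this a \emph{thinning}. When the terms of each sum have equal norms, applying GRIM to each of the original sums gives a thinning, because recombination preserves signs and total mass \cite[Lemma 3.1]{LM22}. A leaf \emph{survives} if all the new weights on its path from the root are positive. The next result shows that no rule for choosing the new weights can avoid exponential growth.

\begin{lemma}[\textbf{Thinning Barrier}]
\label{barrier}
Let $L \geq 1$ and $0 < \ep < 1/2$. There is a nested average of depth $L$, on a single data point, for which every thinning that changes the target by at most $\ep$ has at least $(2\ep)^{-2L}$ surviving leaves.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{barrier}]
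Fix an integer $B \geq \ep^{-2}$ and take the full $B$-ary tree with equal weights. Write the elements of $H := \R \oplus (\R^B)^L$ as $(y, z_1, \ldots, z_L)$. The leaf reached by choosing child $j_t$ at height $t$ has the feature $L^{-1/2}(0, e_{j_1}, \ldots, e_{j_L})$. The link at height $t$ replaces $(y,z_t)$ by $(\sqrt{y^2 + \|z_t\|^2},0)$ and fixes the other coordinates. It is $1$-Lipschitz.

Consider any convex weights $b_v = (b_{vu})_u$. The value at the root is $(y_{\mathrm{root}},0,\ldots,0)$, where $y_v = 0$ at the leaves and
\[
    y_v^2 = \Big( \sum_u b_{vu} y_u \Big)^2 + \frac{\|b_v\|_2^2}{L}
\]
elsewhere. The original weights give $y_{\mathrm{root}} = B^{-1/2} \leq \ep$. An admissible thinning therefore has $y_{\mathrm{root}} \leq 2\ep$.

At a vertex of height $t$, the Cauchy--Schwarz inequality and Jensen's inequality give
\[
    \sqrt{t}\, y_v \geq \sqrt{t-1} \sum_u b_{vu} y_u + L^{-1/2} \|b_v\|_2
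    \geq \sum_u b_{vu} \Big( \sqrt{t-1}\, y_u + L^{-1/2} b_{vu}^{1/2} \Big).
\]
Let $v_L, \ldots, v_0$ be the random descent from the root with transition probabilities $b_{vu}$, and let $p$ be the law of $v_0$. The support of $p$ consists of the $n$ surviving leaves. Iterating the last inequality, and then using the arithmetic-geometric mean inequality and convexity, we find
\[
    y_{\mathrm{root}} \geq \E \Big[ \frac{1}{L} \sum_{t=1}^L b_{v_t v_{t-1}}^{1/2} \Big]
    \geq \sum_{v} p(v)^{1 + 1/(2L)} \geq n^{-1/(2L)} .
\]
Hence $n \geq (2\ep)^{-2L}$.
\end{proof}

To do better we combine thinning with growth. The algorithm below discards almost every vertex, but it evaluates the link of each retained vertex at several different arguments.

\section{The Hilbert DMB Algorithm}
\label{algorithm}
We work in the simulation setting \eqref{sim_def}. Fix a \emph{damping parameter} $\rho \in (0,1)$ and put
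\begin{equation}
\label{parameters}
    \delta := 1 - \rho, \qquad
    \nu_j := 8 \delta j^2 2^j \rho^{-j-1} \quad (j \geq 1).
\end{equation}
The following recursive step takes a height $t$, a state $s \in \cS_t$ and an \emph{order} $k \in \Z_{\geq 0}$. It returns $k+1$ coupled estimates $(U^0, \ldots, U^k)$ of $V_t(s)$.

\vskip 4pt
\noindent
\textbf{DMB Step} $(t,s,k)$

\noindent
If $t = 0$, evaluate $V_0(s)$ once and return $U^0 = \dots = U^k := V_0(s)$.

Suppose that $t \geq 1$. To make a \emph{draw of order $r$}, sample $s'$ from $P_t(s,\cdot)$ and run the \textbf{DMB Step} $(t-1,s',r)$. Denote its output by $(Y^0, \ldots, Y^r)$, and put $D^0 := Y^0$ and $D^i := Y^i - Y^{i-1}$ for $i \geq 1$. All the draws and all the Poisson variables below are independent.
\begin{enumerate}[label=(\Alph*)]
    \item\label{stepA} Let $b-1$ be Poisson with mean $2(\rho^{-2}-1)$. Make $b$ draws of order $k$, called the \emph{main draws}. Let $\bar{Y}^i$ and $\bar{D}^i$ be the averages of $Y^i$ and $D^i$ over the main draws.
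    \item\label{stepB} For each pair $0 \leq i < r \leq k$, make a Poisson number of draws of order $i$, the mean number being $\nu_{r-i}$. Summing over these \emph{side draws}, put
    \begin{equation}
    \label{R_def}
        R^{r,i} := \frac{1}{\nu_{r-i}} \sum \big( D^i - \bar{D}^i \big).
    \end{equation}
    An empty sum is zero.
    \item\label{stepC} For $0 \leq r \leq k$, return
    \begin{equation}
    \label{Z_def}
        U^r := \psi_t(s,Z^r), \qquad \text{where} \quad
        Z^r := \bar{Y}^r + \sum_{i=0}^{r-1} (1 - \rho^{r-i}) R^{r,i}.
    \end{equation}
\end{enumerate}

\noindent
\textbf{Hilbert DMB}
\begin{enumerate}[label=(\Alph*)]
    \item Fix a state $s \in \cS_L$ and an accuracy $\ep \in (0,1/2]$. With $\ell := \log(1/\ep)$, set
    \begin{equation}
    \label{choices}
        \rho := \exp \big( -\sqrt{\ell/L} \big), \qquad
        k := \big\lfloor \sqrt{L/\ell} \, \log(1 + \ep^{-2}) \big\rfloor .
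    \end{equation}
    \item Run the \textbf{DMB Step} $(L,s,k)$ to obtain $(U^0, \ldots, U^k)$.
    \item Return $\widehat{V} := \sum_{r=0}^k \rho^{-r} U^r \big/ \sum_{r=0}^k \rho^{-r}$.
\end{enumerate}

Two properties of the \textbf{DMB Step} follow by induction on $t$. Its outputs have second moments bounded uniformly in $s$. Moreover, the law of $(U^0, \ldots, U^r)$ is the same for every order $k \geq r$. In particular, $D^i$ has the same law in a side draw as in a main draw.

When $L$ is large compared with $\ell$, the number $\delta$ is small. There is then usually just one main draw, and side draws of order close to $k$ are rare. The coefficient $1 - \rho^{r-i}$ in \eqref{Z_def} hands the difference $D^i$ over to the side draws gradually as $r-i$ increases.

None of the random choices depends on a value of $V_0$. For a nested average, one run of the algorithm therefore produces a single circuit that can be evaluated at every $x \in \Omega$.

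\section{Complexity Cost}
\label{cost}
We first record two bounds on the number $b$ of main draws:
\begin{equation}
\label{b_bounds}
    \E[b] = 2\rho^{-2} - 1 \leq \rho^{-4}, \qquad \E[1/b] \leq \rho^2 .
\end{equation}
For the second, let $\omega := 2(\rho^{-2}-1)$. Then $\E[1/b] = (1-e^{-\omega})/\omega \leq (1+\omega/2)^{-1} = \rho^2$, where the inequality is a rearrangement of $\tanh(\omega/2) \leq \omega/2$.

\begin{lemma}[\textbf{DMB Complexity Cost}]
\label{cost_lemma}
The expected number of evaluations of $V_0$ made by the \textbf{DMB Step} $(t,s,k)$ is at most $(24/\rho)^k \rho^{-5t}$. A run that makes $n$ such evaluations contains at most $(t+1)n$ calls of the \textbf{DMB Step}. It uses $O((k+1)(t+1)n)$ link evaluations and linear combinations of two vectors.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cost_lemma}]
Let $n_t(k)$ be the supremum over $s$ of the expected number of evaluations. Then $n_0(k) = 1$ and
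\[
    n_t(k) \leq \E[b] \, n_{t-1}(k) + \sum_{0 \leq i < r \leq k} \nu_{r-i} \, n_{t-1}(i).
\]
Put $M := 24/\rho$. Since $\sum_{j \geq 1} j^2 12^{-j} = 156/1331$, we have
\[
    \sum_{0 \leq i < r \leq k} \nu_{r-i} M^{i-k}
    \leq \sum_{r=0}^k M^{r-k} \sum_{j \geq 1} \nu_j M^{-j}
    \leq \frac{24}{23} \cdot \frac{8\delta}{\rho} \cdot \frac{156}{1331}
    \leq \rho^{-1} - 1 .
\]
By \eqref{b_bounds}, $\E[b] + \rho^{-1} - 1 \leq \rho^{-4} + \rho^{-1} - 1 \leq \rho^{-5}$. Induction on $t$ now gives $n_t(k) \leq M^k \rho^{-5t}$.

Every call at positive height makes at least one draw, so there are at most $n$ calls at each height. Charge the operations performed on the output of a draw to the call that produced it. Each call is then charged $O(k+1)$ operations.
\end{proof}

\section{Convergence Analysis}
\label{analysis}
In this section we bound the error of the \textbf{Hilbert DMB} algorithm and prove the corresponding lower bound. Notation is fixed in Subsection \ref{notation}, and the results are stated in Subsection \ref{results}. Subsection \ref{lemmata} contains two lemmata for each bound. They are combined in Subsection \ref{proofs}.

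\subsection{Notation and Conventions}
\label{notation}
The letter $C$ denotes an absolute constant, and $\ell := \log(1/\ep)$. For an $H$-valued random variable $X$ we write $\Var(X) := \E \|X - \E X\|^2$. For a sequence $z = (z^0, \ldots, z^k)$ in $H$ we write
\[
    \|z\|_{\rho}^2 := \sum_{r=0}^k \rho^{-r} \|z^r\|^2 .
\]
We use Kirszbraun's theorem \cite{Kir34}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

The lower bound uses the following notation. Let $A$ be a finite cyclic group. A \emph{letter} over $A$ is an element of $\{0,1\} \times A$, and a \emph{word} is a finite string of letters. For $i \in A$ define an involution $\tau_i$ of the letters by
\[
    \tau_i(0,\xi) := (1,\xi+i), \qquad \tau_i(1,\xi) := (0,\xi-i).
\]
It has no fixed points, and the unordered pair $\{\eta, \tau_i \eta\}$ determines $i$.

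An \emph{$i$-labelling} of the full binary tree of depth $m$ assigns words to the vertices as follows. The root has the empty word. If a vertex has the word $w$, then its left and right children have the words $w(0,\xi)$ and $w(1,\xi+i)$, for some $\xi \in A$ that may depend on the vertex. In the \emph{random $i$-labelling} these elements $\xi$ are independent and uniform.

\subsection{Main Theoretical Results}
\label{results}

\begin{theorem}[\textbf{Hilbert DMB Convergence}]
\label{dmb_conv}
Assume the simulation setting \eqref{sim_def}, with $1$-Lipschitz links on a Hilbert space. Let $L \geq 1$, $s \in \cS_L$ and $0 < \ep \leq 1/2$. The output of the \textbf{Hilbert DMB} algorithm satisfies
\begin{equation}
\label{dmb_error}
    \E \big\| \widehat{V} - V_L(s) \big\|^2 \leq \ep^2 \, \Theta_L(s).
\end{equation}
The expected number of evaluations of $V_0$ is at most
\begin{equation}
\label{dmb_cost}
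    2 \ep^{-2} \exp \big( 15 \sqrt{L\ell} \big).
\end{equation}
The expected number of simulated transitions, link evaluations and vector operations is at most $CL\sqrt{L\ell}$ times \eqref{dmb_cost}.
\end{theorem}

\begin{theorem}[\textbf{Square-Root Law}]
\label{sqrt_law}
For all $L \geq 1$ and $0 < \ep \leq 1/4$,
\begin{equation}
\label{law}
    \frac{1}{27} \, \ep^{-2} \exp \Big( \frac{\min \{ L , \sqrt{L\ell} \}}{302} \Big)
    \leq Q(L,\ep) \leq S(L,\ep) \leq
    \ep^{-2} \exp \big( C \sqrt{L\ell} \big).
\end{equation}
The lower bound is attained by a nested average with equal weights and a single link for each layer, in a Euclidean space whose dimension depends on $L$ and $\ep$.
\end{theorem}

\begin{remark}
For $\ep \leq 1/27$, Theorem \ref{sqrt_law} shows that $\log Q(L,\ep)$ and $\log S(L,\ep)$ both lie between absolute multiples of $\ell + \sqrt{L\ell}$. It also locates the depth at which Maurey's exponent is lost. If $L$ varies with $\ep$, then $S(L,\ep) = \ep^{-2+o(1)}$ as $\ep \to 0$ if and only if $L = o(\ell)$.
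\end{remark}

The problem in \cite{LM22} asks for accuracy at every piece of data rather than on average. The median device of \cite{NY83} provides this at the price of a factor $\log(4\Lambda)$, which we do not claim to be optimal.

\begin{corollary}[\textbf{Accuracy Throughout the Data}]
\label{uniform}
Let $\vph$ be a nested average of depth $L$ on a set $\Omega$ of cardinality $\Lambda$, and let $0 < \ep \leq 1/4$. There are $\lceil 8 \log(4\Lambda) \rceil$ circuits, of total size at most $\log(4\Lambda) \, \ep^{-2} \exp(C\sqrt{L\ell})$, with the following property. At every $x \in \Omega$, some output lies within $2\ep/3$ of more than half of the outputs, and every such output lies within $\ep$ of $\vph(x)$.
\end{corollary}

\subsection{Supplementary Lemmata}
\label{lemmata}
The first lemma is deterministic. It expresses the fact that the filter $(1-z)/(1-\rho z)$ has constant modulus on the circle $|z| = \rho^{-1/2}$.

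\begin{lemma}[\textbf{Filter Energy}]
\label{filter}
Let $\chi \in H$ and let $h = (h^0, \ldots, h^k)$ be a sequence in $H$. Define $d^0 := \chi + h^0$ and $d^r := h^r - h^{r-1}$ for $r \geq 1$, and put $y^r := \sum_{i=0}^r \rho^{r-i} d^i$. Then
\begin{equation}
\label{filter_conc}
    \rho \|y\|_{\rho}^2 \leq \|h\|_{\rho}^2 + \frac{\rho}{\delta} \|\chi\|^2
    \qquad \text{and} \qquad
    \|d\|_{\rho} \leq 2 \|y\|_{\rho}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{filter}]
Define $z^0 := -\chi$ and $z^{r+1} := \rho z^r + \delta h^r$ for $0 \leq r \leq k$. We claim that $y^r = h^r - z^r$. This holds for $r = 0$, and if it holds for some $r < k$ then
\[
    y^{r+1} = \rho y^r + d^{r+1} = \rho (h^r - z^r) + h^{r+1} - h^r = h^{r+1} - z^{r+1}.
\]
Since $\rho + \delta = 1$ and $H$ is a Hilbert space,
\[
    \|z^{r+1}\|^2 = \rho \|z^r\|^2 + \delta \|h^r\|^2 - \rho \delta \|y^r\|^2 .
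\]
Multiplying by $\rho^{-r}/\delta$ and rearranging gives
\[
    \rho^{1-r} \|y^r\|^2 = \rho^{-r} \|h^r\|^2
    + \frac{1}{\delta} \Big( \rho^{1-r} \|z^r\|^2 - \rho^{-r} \|z^{r+1}\|^2 \Big).
\]
The last term telescopes on summing over $r$, and the first inequality follows. For the second, note that $d^r = y^r - \rho y^{r-1}$ with $y^{-1} := 0$. The triangle inequality then gives $\|d\|_{\rho} \leq (1 + \sqrt{\rho}) \|y\|_{\rho}$.
\end{proof}

Lemma \ref{filter} allows the filter to amplify noise by a factor $\rho^{-1}$. The next lemma shows that the main draws cancel this factor and also pay for the side draws.

\begin{lemma}[\textbf{No Amplification}]
\label{one_step}
Fix $\rho$ and $k$. Let $\cE_t(s) := \sum_{r=0}^k \rho^{-r} \, \E \|U^r - V_t(s)\|^2$, where $(U^0, \ldots, U^k)$ is the output of the \textbf{DMB Step} $(t,s,k)$. Then for every $t \geq 1$,
\begin{equation}
\label{one_step_conc}
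    \cE_t \leq P_t \cE_{t-1} + \frac{\rho}{\delta} N_t .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{one_step}]
Fix $s$. Consider one draw of order $k$, with state $s'$ and output $(Y^0, \ldots, Y^k)$. Put
\[
    \chi := V_{t-1}(s') - P_t V_{t-1}(s), \qquad
    e^r := Y^r - V_{t-1}(s'), \qquad
    h^r := e^r - \E e^r .
\]
Then $\E \|\chi\|^2 = N_t(s)$ and
\begin{equation}
\label{bias_var}
    \| \E e \|_{\rho}^2 + \E \|h\|_{\rho}^2 = \E \|e\|_{\rho}^2 = P_t \cE_{t-1}(s).
\end{equation}
Define $d$ and $y$ from $\chi$ and $h$ as in Lemma \ref{filter}. Since $Y^r - \E Y^r = \chi + h^r$, we have $d^r = D^r - \E D^r$ for every $r$.

Let $\mathcal{M}$ be the $\sigma$-algebra generated by $b$ and the main draws, and let a bar denote an average over the main draws. Recall that a sum of a Poisson number, with mean $\nu$, of independent copies of $X$ has mean $\nu \E X$ and variance $\nu \E \|X\|^2$. Given $\mathcal{M}$, the variables $R^{r,i}$ in \eqref{R_def} are therefore independent, with
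\[
    \E [ R^{r,i} \mid \mathcal{M} ] = -\bar{d}^i, \qquad
    \Var ( R^{r,i} \mid \mathcal{M} ) = \frac{ \E \|d^i\|^2 + \|\bar{d}^i\|^2 }{\nu_{r-i}} .
\]
Since $\bar{Y}^r = \E Y^r + \sum_{i \leq r} \bar{d}^i$, it follows from \eqref{Z_def} that
\[
    \E [ Z^r \mid \mathcal{M} ] = \E Y^r + \sum_{i=0}^r \rho^{r-i} \bar{d}^i = \E Y^r + \bar{y}^r .
\]
In particular $\E Z^r = \E Y^r = P_t V_{t-1}(s) + \E e^r$.

The vectors $y^r$ and $d^i$ have mean zero. Hence \eqref{b_bounds} gives $\E \|\bar{y}^r\|^2 = \E[1/b] \, \E \|y^r\|^2 \leq \rho^2 \, \E \|y^r\|^2$, and similarly $\E \|\bar{d}^i\|^2 \leq \E \|d^i\|^2$. By the law of total variance,
\[
    \Var(Z^r) \leq \rho^2 \, \E \|y^r\|^2
    + \sum_{i=0}^{r-1} \frac{2 (1-\rho^{r-i})^2}{\nu_{r-i}} \, \E \|d^i\|^2 .
\]
As $1 - \rho^j \leq j \delta$, the choice \eqref{parameters} ensures that
\[
    \sum_{j \geq 1} \frac{2 \rho^{-j} (1-\rho^j)^2}{\nu_j}
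    \leq \frac{\rho \delta}{4} \sum_{j \geq 1} 2^{-j} = \frac{\rho \delta}{4}.
\]
We now sum over $r$ with the weights $\rho^{-r}$ and apply both parts of Lemma \ref{filter}:
\begin{equation}
\label{var_sum}
    \sum_{r=0}^k \rho^{-r} \Var(Z^r)
    \leq \rho^2 \, \E \|y\|_{\rho}^2 + \frac{\rho \delta}{4} \, \E \|d\|_{\rho}^2
    \leq \rho \, \E \|y\|_{\rho}^2
    \leq \E \|h\|_{\rho}^2 + \frac{\rho}{\delta} N_t(s).
\end{equation}
Finally, because $\psi_t(s,\cdot)$ is $1$-Lipschitz,
\[
    \E \|U^r - V_t(s)\|^2 \leq \E \|Z^r - P_t V_{t-1}(s)\|^2 = \| \E e^r \|^2 + \Var(Z^r).
\]
Summing with the weights $\rho^{-r}$, and using \eqref{var_sum} and \eqref{bias_var}, we obtain \eqref{one_step_conc}.
\end{proof}

We turn to the lower bound. The word at a single leaf of the random $i$-labelling carries no information about $i$. Nevertheless, averages and Lipschitz links can recover $i$ from the leaves with almost no loss of amplitude.

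\begin{lemma}[\textbf{Slow Decoding}]
\label{decoding}
Let $A$ be a finite cyclic group and let $m \geq 1$. Suppose that $H$ contains orthonormal vectors $e_w$ and $e_{i,w}$, indexed by the words $w$ over $A$ of length at most $m$ and by $i \in A$. Write $e_i$ for $e_{i,w}$ when $w$ is empty. Then there are $\kappa_j$-Lipschitz maps $g_j : H \to H$, for $0 \leq j \leq m$, with the following properties.
\begin{enumerate}[label=(\roman*)]
    \item We have $\kappa_0 \cdots \kappa_m \leq e^{14/m}$, and $\|g_m(e_w)\| \leq \kappa_m$ for every word $w$ of length $m$.
    \item Take any $i$-labelling of the binary tree of depth $m$. Give a leaf with word $w$ the value $g_m(e_w)$. Give a vertex at distance $j < m$ from the root the value obtained by applying $g_j$ to the average of the values of its children. Then the root has the value $e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{decoding}]
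Put $\omega := \pi/(2(m+3))$. For $0 \leq j \leq m$ let $\theta_j := (j+3)\omega$ and $c_j := \sin^2 \theta_j$. For a word $w$ of length $j$ define the unit vector
\[
    y_j(i,w) := \sqrt{c_j} \, e_w + \sqrt{1-c_j} \, e_{i,w}.
\]
Two such vectors are orthogonal if their words differ. They have inner product $c_j$ if their words agree and their values of $i$ differ. Since $c_m = 1$, we have $y_m(i,w) = e_w$.

Fix $0 \leq j < m$. As $\sin \theta / \theta$ is decreasing on $(0,\pi/2]$, we have $\sin \theta_{j+1} \leq \frac{4}{3} \sin \theta_j$. Consequently
\[
    0 < c_{j+1} - c_j \leq \gamma^2, \qquad \text{where} \quad \gamma := \min \{ \sin \theta_j , \cos \theta_j \}.
\]
We may thus define $\alpha, \beta \geq 0$ and $\zeta \in [0,\gamma]$ by
\begin{equation}
\label{abc}
    \alpha^2 = c_j - \gamma^2, \qquad
    \beta^2 = 1 - c_j - \gamma^2, \qquad
    (\gamma - \zeta)^2 = \gamma^2 - (c_{j+1} - c_j).
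\end{equation}
If $\gamma = \cos \theta_j$ then $\zeta = \cos \theta_j - \cos \theta_{j+1} \leq \omega$. If $\gamma = \sin \theta_j$ then
\[
    \zeta \leq \frac{c_{j+1} - c_j}{\gamma}
    = (\sin \theta_{j+1} - \sin \theta_j) \, \frac{\sin \theta_{j+1} + \sin \theta_j}{\sin \theta_j}
    \leq \frac{7\omega}{3}.
\]
So $\zeta \leq 7\omega/3$ in both cases.

For $i \in A$, a word $w$ of length $j$ and a letter $\eta$, define
\begin{align*}
    p_{j+1}(i,w\eta) &:= \alpha e_w + \beta e_{i,w} + (\gamma + \zeta) e_{w\eta} + (\gamma - \zeta) e_{w\tau_i(\eta)}, \\
    q_j(i,w\eta) &:= \alpha e_w + \beta e_{i,w} + \gamma e_{w\eta} + \gamma e_{w\tau_i(\eta)} .
\end{align*}
By \eqref{abc}, each $q_j(i,w\eta)$ has norm $1$, and each $p_{j+1}(i,w\eta)$ has norm $\kappa_{j+1} := \sqrt{1 + 2\zeta^2}$. Since $\tau_i$ is an involution,
\begin{equation}
\label{midpoint}
    \tfrac{1}{2} \big( p_{j+1}(i,w\eta) + p_{j+1}(i,w\tau_i(\eta)) \big) = q_j(i,w\eta).
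\end{equation}

We claim that the assignment $\Phi_{j+1} : y_{j+1}(i,w\eta) \mapsto p_{j+1}(i,w\eta)$ is well defined and $\kappa_{j+1}$-Lipschitz. Two arguments with different words are at squared distance $2$. Their images have non-negative coordinates, and so are at squared distance at most $2\kappa_{j+1}^2$. Now take two arguments with the same word $w\eta$ and with $i \neq i'$. Then $\tau_i(\eta) \neq \tau_{i'}(\eta)$, so by \eqref{abc} the images are at squared distance
\[
    2\beta^2 + 2(\gamma - \zeta)^2 = 2(1 - c_{j+1}).
\]
This equals the squared distance between the arguments, which proves the claim. When $j+1 = m$ both distances are zero.

We next claim that $\Gamma_j : q_j(i,w\eta) \mapsto y_j(i,w)$ is well defined and $1$-Lipschitz. Compare $q_j(i,w\eta)$ with $q_j(i',w'\eta')$. If $(i,w) = (i',w')$, their images coincide. If $w \neq w'$, both the arguments and the images are orthonormal pairs. Suppose that $w = w'$ and $i \neq i'$. The pairs $\{\eta, \tau_i(\eta)\}$ and $\{\eta', \tau_{i'}(\eta')\}$ then share at most one letter. Hence the inner product of the arguments is at most $\alpha^2 + \gamma^2 = c_j$, which is the inner product of the images. All four vectors have norm one, so the claim follows.

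Finally, the assignment $\Phi_0 : y_0(i,\varnothing) \mapsto e_i$ is $\kappa_0$-Lipschitz for $\kappa_0 := 1/\cos \theta_0$. Extend all these maps to $H$ by Kirszbraun's theorem. Set $g_m := \Phi_m$, and $g_j := \Phi_j \circ \Gamma_j$ for $j < m$.

Consider an $i$-labelling. By \eqref{midpoint} and downward induction on $j$, a vertex whose word $w$ has length $j \geq 1$ receives the value $p_j(i,w)$. The root then receives $e_i$. This proves (ii) and the bound on $\|g_m(e_w)\|$. For the product, we use $\theta_0 = 3\omega \leq 3\pi/8$ and the elementary bound $-\log \cos \theta \leq \theta^2$ on $[0,3\pi/8]$. These give
\[
    \log (\kappa_0 \cdots \kappa_m) \leq 9\omega^2 + \frac{49}{9} m \omega^2
    \leq \frac{49 \pi^2}{36(m+3)} \leq \frac{14}{m}. \qedhere
\]
\end{proof}

We now stack $K$ blocks of depth $m$. Put $A_0 := \Z/2\Z$. Given $A_r$, let $A_{r+1}$ be the set of words of length $m$ over $A_r$, identified in any way with a cyclic group of the same order. In the binary tree of depth $Km$, each vertex at distance $rm$ from the root will carry a \emph{symbol} in $A_r$. The root symbol is given. If $r<K$ and such a vertex has symbol $i$, we place an independent random $i$-labelling on the $m$ levels below it. The words at the bottom of that block are the next symbols. We call this the \emph{$K$-block tree}.

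\begin{lemma}[\textbf{Concealment}]
\label{concealment}
Let $J$ be a set of fewer than $2^K$ leaves of the $K$-block tree. The joint law of the symbols on $J$ does not depend on the root symbol.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{concealment}]
We use induction on $K$, allowing $A_0$ to be any finite cyclic group. For $K = 0$ the set $J$ is empty. Let $K \geq 1$, and consider the $2^m$ subtrees that hang from the bottom of the top block. At most one of them contains $2^{K-1}$ or more elements of $J$. Let $v$ be its root, or any bottom vertex of the top block if there is no such subtree.

Given the labelling of the top block, the subtrees are independent. By the inductive hypothesis, the conditional law of the symbols on $J$ depends on that labelling only through the word at $v$. The first components of the letters of this word are fixed by the position of $v$. The second components are independent and uniform, whatever the root symbol. Hence the law of the word at $v$ does not depend on the root symbol, and neither does the law of the symbols on $J$.
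\end{proof}

\subsection{Proofs of Main Theoretical Results}
\label{proofs}

\begin{proof}[Proof of Theorem \ref{dmb_conv}]
Since $\cE_0 = 0$, Lemma \ref{one_step} and \eqref{Theta_def} give $\cE_L \leq (\rho/\delta) \Theta_L$. Also $\sum_{r=0}^k \rho^{-r} = (\rho/\delta)(\rho^{-k-1} - 1)$. By convexity of the squared norm,
\[
    \E \big\| \widehat{V} - V_L(s) \big\|^2
    \leq \frac{\cE_L(s)}{\sum_{r=0}^k \rho^{-r}}
    \leq \frac{\Theta_L(s)}{\rho^{-k-1} - 1}.
\]
The choices \eqref{choices} ensure that $\rho^{-k} \leq 1 + \ep^{-2} \leq \rho^{-k-1}$, and \eqref{dmb_error} follows.

As $\ep \leq 1/2$ we have $1 + \ep^{-2} \leq \ep^{-3}$, so $k \leq 3\sqrt{L\ell}$. By Lemma \ref{cost_lemma}, the expected number of evaluations of $V_0$ is at most
\[
    \rho^{-k} \, 24^k \, \rho^{-5L}
    \leq 2\ep^{-2} \exp \big( (3 \log 24 + 5) \sqrt{L\ell} \big)
    \leq 2\ep^{-2} \exp \big( 15 \sqrt{L\ell} \big).
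\]
The remaining counts follow from the second part of Lemma \ref{cost_lemma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sqrt_law}]
\emph{Upper bound.} Centre the nested average as in \eqref{centring}. By Lemma \ref{budget}, $\Theta_L \leq 1$ for every $x \in \Omega$. Run the \textbf{Hilbert DMB} algorithm with accuracy $\ep/2$, and add back the centring constant of the root. The random choices do not depend on $x$, so the result is a random circuit. By Theorem \ref{dmb_conv}, its output $g$ satisfies $\E \|g(x) - \vph(x)\|^2 \leq \ep^2/4$ for all $x$. Its expected size is at most $\ep^{-2} \exp(C\sqrt{L\ell})$, since $\ell \geq 1$ allows the polynomial factors to be absorbed.

By Markov's inequality, \eqref{accuracy} fails with probability at most $1/4$, and the size exceeds twice its mean with probability at most $1/2$. Some realisation avoids both events. This gives the upper bound after enlarging $C$.

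\vskip 4pt
\noindent
\emph{Lower bound.} Set
\[
    m := \big\lceil 150 \max \{ 1 , \sqrt{L/\ell} \} \big\rceil, \qquad
    K := \lfloor (L-1)/m \rfloor .
\]
Then
\begin{equation}
\label{K_bounds}
    \frac{14K}{m} \leq \frac{14L}{m^2} \leq \frac{\ell}{2},
    \qquad
    K \geq \frac{L}{m} - 1 \geq \frac{\min \{ L , \sqrt{L\ell} \}}{151} - 1 .
\end{equation}

We first equip the $K$-block tree with links. Apply Lemma \ref{decoding} to each of $A_0, \ldots, A_{K-1}$ inside one finite-dimensional space $H$. For $w \in A_{r+1}$, identify the vector $e_w$ used for $A_r$ with the vector $e_i$, $i = w$, used for $A_{r+1}$. Within each block use the maps $g_j$. At a vertex where two blocks meet, use $g_0$ of the lower block followed by $g_m$ of the upper block. A leaf with symbol $w$ has the feature value $g_m(e_w)$. If $K=0$, the tree is a single leaf with value $e_i$.

By Lemma \ref{decoding}(ii), applied block by block, the root has the value $e_i$ whenever its symbol is $i$. By Lemma \ref{decoding}(i), the rescaling \eqref{rescale} makes all the links $1$-Lipschitz and all the features of norm at most one, while the root value becomes $\lambda e_i$ for a fixed number
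\begin{equation}
\label{lambda_bound}
    \lambda \geq e^{-14K/m} \geq \sqrt{\ep} \geq 2\ep .
\end{equation}

Put $B := \lfloor \lambda^2/(4\ep^2) \rfloor$, so that $B \geq \lambda^2/(8\ep^2)$ by \eqref{lambda_bound}. Take $B$ independent copies of the $K$-block tree, with independent uniform root symbols $i_1, \ldots, i_B \in \Z/2\Z$. Average their root values at a new vertex with the identity link. The depth is now $Km + 1 \leq L$, and we add vertices with one child and the identity link to reach depth $L$. A data point is an outcome of all the random choices above, and $\mu$ is its law. The set $\Omega$ is finite, and
\[
    \vph = \frac{\lambda}{B} \big( e_{i_1} + \dots + e_{i_B} \big).
\]

Consider any procedure. We may assume that an inspection reveals the symbol of the leaf, since the symbol determines the feature value. We may also assume that no leaf is inspected twice. Fix the internal randomness of the procedure. A complete record of its inspections consists of a set $J$ of leaves together with their symbols. That record occurs precisely when the leaves in $J$ carry those symbols.

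Condition on this event. The copies remain independent. At least $B - 2^{-K}|J|$ of them contain fewer than $2^K$ elements of $J$, and by Lemma \ref{concealment} the root symbol of each such copy remains uniform. A uniform choice between $e_0$ and $e_1$ has variance $1/2$. The conditional variance of $\vph$ is therefore at least $(B - 2^{-K}|J|)\lambda^2/(2B^2)$. Since the estimate is determined by the record, averaging shows that the mean square error is at least
\[
    \frac{\lambda^2}{2B^2} \big( B - 2^{-K} \, \E |J| \big).
\]
If $\E |J| < 2^{K-1} B$, this exceeds $\lambda^2/(4B) \geq \ep^2$. Using \eqref{lambda_bound} and $\log 2 - 28/m > 1/2$, we conclude that
\[
    Q(L,\ep) \geq 2^{K-1} B \geq \frac{2^K e^{-28K/m}}{16 \ep^2} \geq \frac{e^{K/2}}{16 \ep^2}.
\]
The lower bound in \eqref{law} now follows from \eqref{K_bounds}, because $16\sqrt{e} < 27$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{uniform}]
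Generate $n := \lceil 8 \log(4\Lambda) \rceil$ independent circuits as in the proof of the upper bound, but with accuracy $\ep/6$. At a fixed $x$, each output is farther than $\ep/3$ from $\vph(x)$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the circuits with probability at most $e^{-n/8} \leq 1/(4\Lambda)$.

A union bound over $\Omega$, together with Markov's inequality for the total size, gives circuits of the stated size such that, at every $x$, more than half of the outputs lie within $\ep/3$ of $\vph(x)$. Each of these good outputs lies within $2\ep/3$ of more than half of the outputs. Conversely, an output with that property lies within $2\ep/3$ of a good output, and hence within $\ep$ of $\vph(x)$.
\end{proof}

\section{Examples}
\label{examples}
We close with three applications. They are theoretical guarantees: the constants have not been optimised, and we report no numerical experiments.

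The first is inference at one vertex of a message passing network. Let a graph have a row-stochastic weight matrix $(a_{vu})$ and vertex features $h_v^0 \in \R^E$ of norm at most one. Define $h_v^t := \psi_t ( \sum_u a_{vu} h_u^{t-1} )$, where each $\psi_t$ is $1$-Lipschitz for the Euclidean norm. Sampling a fixed number $b \geq 2$ of neighbours in each layer, as in \cite{HYL17}, reads $b^L$ features, counted with multiplicity.

Here the centring constants in \eqref{centring} depend only on the layer. Centring therefore leaves the variances $N_t$ unchanged, and Lemma \ref{budget} gives $\Theta_L \leq 1$. By Theorem \ref{dmb_conv}, the \textbf{Hilbert DMB} algorithm estimates $h_v^L$ with root mean square error $\ep \leq 1/2$ from an expected number of at most $2\ep^{-2} \exp(15\sqrt{L\ell})$ features. It needs only the ability to sample a neighbour. The bound is independent of $E$, the degrees and the size of the graph.

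The second is a constrained backward recursion. Take $\psi_t(s,z) := \Pi_{t,s}(z + r_t(s))$, where $\Pi_{t,s}$ is the projection onto a non-empty closed convex subset of the ball of radius $R$ in $H$, and the dependence on $s$ is measurable. Such links are $1$-Lipschitz, and need not be close to the identity. If $\|V_0\| \leq R$ then $\Theta_L \leq LR^2$. Applying Theorem \ref{dmb_conv} with accuracy $\ep/\sqrt{L}$ gives root mean square error $\ep R$ at expected cost at most $\ep^{-2} \exp ( C\sqrt{L \log(L/\ep)} )$, for every $\ep \leq 1/2$.

The third concerns infinite depth. Let $P$ be a Markov kernel on a space $\cS$. Let $\psi$ be a measurable map from $\cS \times H$ into the closed unit ball of $H$ that is $\kappa$-Lipschitz in its second variable, with $\kappa < 1$. Then the equation
\begin{equation}
\label{fixed_point}
    V(s) = \psi \big( s , PV(s) \big)
\end{equation}
has a unique bounded measurable solution. Consider randomised methods that can simulate $P$ and evaluate $\psi$. Let $W(\kappa,\ep)$ be the least worst-case expected number of evaluations of $\psi$ needed to estimate $V$ at a given state with root mean square error $\ep$. The worst case is over all such problems, with no restriction on the dimension of $H$.

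\begin{corollary}[\textbf{Contractive Fixed Points}]
\label{contractive}
For every $\kappa \in [1/2,1)$,
\[
    \frac{1}{900\sqrt{1-\kappa}}
    \leq \liminf_{\ep \to 0} \frac{\log W(\kappa,\ep)}{\log(1/\ep)}
    \leq \limsup_{\ep \to 0} \frac{\log W(\kappa,\ep)}{\log(1/\ep)}
    \leq \frac{17}{\sqrt{1-\kappa}} .
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{contractive}]
For the upper bound, iterate \eqref{fixed_point} from $V_0 := 0$ for $L := \lceil \log(2/\ep)/(1-\kappa) \rceil$ steps. Then $\|V_L - V\| \leq \kappa^L \leq \ep/2$ and $\Theta_L \leq L$. Apply Theorem \ref{dmb_conv} with accuracy $\ep/(2\sqrt{L})$. As $\ep \to 0$, the logarithm of the expected cost is at most $(2 + 15/\sqrt{1-\kappa} + o(1)) \, \ell$.

For the lower bound, put $L := \lfloor \ell/(4(1-\kappa)) \rfloor$. Since $\kappa \geq e^{-2(1-\kappa)}$, we have $\kappa^L \geq \sqrt{\ep}$. Take the nested average constructed in the proof of Theorem \ref{sqrt_law} for depth $L$ and accuracy $\sqrt{\ep}$, and centre it. Let $\cS$ be its set of vertices. The kernel $P$ moves to a child according to the weights, and stays put at a leaf. At a leaf $v$ let $\psi(v,\cdot) := f_v(x)$. At a vertex $v$ of height $t \geq 1$, let $\psi(v,z)$ be the projection of $\kappa^t \psi_v(\kappa^{1-t} z)$ onto the unit ball.

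These maps are $\kappa$-Lipschitz. By Lemma \ref{budget} the centred values have norm at most one, so the solution of \eqref{fixed_point} at a vertex $v$ of height $t$ is $\kappa^t \vph_v(x)$. An estimate at the root with error $\ep$ thus yields an estimate of $\vph(x)$ with error at most $\sqrt{\ep}$. Each evaluation of $\psi$ inspects at most one leaf. The lower bound proved for this nested average therefore gives
\[
    \log W(\kappa,\ep) \geq \frac{\min \{ L , \sqrt{L\ell/2} \}}{302} - \log 27
    = \frac{(1+o(1)) \, \ell}{302 \sqrt{8(1-\kappa)}} .
\]
Since $302\sqrt{8} < 900$, the result follows.
\end{proof}

\end{document}
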